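# Cascaded Algorithm Selection over Arbitrary Optimizers: Optimal Slowdown with a Recursive-Duel Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascaded algorithm selection divides a trial budget among $K$ hyper-parameter searches that can be paused and resumed. Ideally, the cascade should be as fast as the best search running alone. Round robin loses a factor $K$, and previous improvements assume a model of the feedbacks. In this paper, the feedback sequences are arbitrary. We measure the time that the cascade needs to match what a search achieves in $t$ trials, divide it by $t$, and take the geometric mean over log-uniform budgets $t\le n$. We propose the recursive-duel (RD) bandit, whose slowdown is at most $1+o(1)$ against every search simultaneously. We prove that the optimal slowdown for $n\ge K$ is
$$\exp\Theta\Big(\sqrt{\frac{\ln K}{\ln n}}+\frac{\ln^2K}{\ln n}\Big).$$
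Randomization is necessary, since every deterministic strategy has slowdown at least $K-o(1)$. The $1+o(1)$ guarantee extends to countably many searches. In this averaged sense, it removes the multiplicative constant from universal search for anytime algorithms.

## 1 Introduction

Hu, Yu and Liao [2019] organize automatic machine learning (AutoML) as a cascade. Each candidate algorithm has its own hyper-parameter search, and a bandit decides which search takes the next step. Their motivation covers any search that can be paused. Their analysis covers random search, and assumes that an index of two moments identifies the best arm. Bayesian optimization, evolutionary search and local search fall outside this analysis. Their feedbacks are dependent, and their learning curves can stall, jump and cross repeatedly.

We ask what the cascade must cost when nothing is known about the searches. At one prescribed budget $t$, the cost is a factor of order $K$. If the only good feedback is hidden at trial $t$ of a random arm, any strategy needs at least $Kt/2$ trials with probability at least $1/2$.

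In this paper, we show that this cost vanishes on average over the scales of the budget, and we determine the rate in both $K$ and $n$ up to absolute constants. The RD bandit follows one search at a time. Occasionally it compares this search with the choice of a shorter, independent execution of the same procedure. These recursive comparisons are cheap, but they let the distribution of the followed search evolve almost as it would under full information.

Section 2 reviews earlier work. Section 3 gives the strategy and the results, and Section 4 proves the lower bounds. The upper bounds are proved in the supplementary material after the conclusion.

## 2 Background & Related Works

Let $X_{j,t}\in\mathbb R$ be the feedback of the $t$-th trial of search $j$, and let $M_j(t)=\max_{s\le t}X_{j,s}$ be its learning curve.

With independent feedbacks, the problem is the max $K$-armed, or extreme, bandit [Cicirello and Smith, 2005; Carpentier and Valko, 2014]. Positive results assume a dominating tail or a gap between the arms [Hu et al., 2019; Baudry et al., 2022; Balef et al., 2025]. Nishihara et al. [2016] measure performance by a ratio of times, which we adopt in a pathwise form. They compare with an oracle that may choose a different arm for each budget, and prove that every policy has an instance on which the upper limit of this ratio is at least $K$. We compare with every fixed arm and average over budgets.

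For dependent feedbacks, Jamieson and Talwalkar [2016] and György and Kocsis [2011] rely on gaps between the limits of the curves. For concave curves at a fixed horizon, the best approximation factor for the reward is $\Theta(K)$ without randomization [Patil et al., 2023] and $\widetilde\Theta(\sqrt K)$ with it [Blum and Ravichandran, 2024]. The closest positive result is by Cauwet et al. [2015], who compare solvers at earlier points of their runs. Their overhead factor tends to one when there is a unique asymptotically best solver and the ranking is stable, as it is for power-law curves. We need neither condition.

Levin [1973] shares time among countably many programs, at the price of a constant factor that depends on the program. Hutter [2002] reduces this factor to an absolute constant for programs with provable correctness and time bounds. We use only the observed progress of the searches.

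Several of our ingredients have precedents. Imitation of a sampled individual leads to replicator dynamics [Schlag, 1998]. Recursive sampling of potential ancestors appears in the ancestral selection graph [Krone and Neuhauser, 1997]. Our logarithmic potential is that of multiplicative weights in zero-sum games [Freund and Schapire, 1999]. Mixing many short runs with few long ones resembles Hyperband [Li et al., 2018].

## 3 Recursive-Duel Bandit

This section formulates the problem, derives the strategy and states its guarantees. Throughout, $K\ge2$, and $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Bandit formulation for AutoML

The array $(X_{j,t})$ is fixed in advance and is otherwise arbitrary. A trial of arm $j$ reveals its next unread entry. Randomized searches are included by conditioning on their seeds, provided that each search uses only its own history.

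A strategy makes an unending sequence of trials. Let $\tau_i(t)$ be the total number of trials that it makes until it sees a feedback of at least $M_i(t)$. Then $\tau_i(t)/t$ is its slowdown against search $i$ at budget $t$.

One may also replace each feedback by the number of times that its arm has so far hit an extreme region $[\rho,\infty)$. Then $\tau_i(t)$ bounds the time needed to collect as many hits as arm $i$ collects in $t$ trials.

### 3.2 Deduction

#### Slowdown target

The following calculation is only motivation. Suppose that the curves are smooth and increasing, and let $u_i(\rho)$ be the logarithm of the time that search $i$ needs to reach level $\rho$. The accumulated log-slowdown of $j$ against $i$ is $\int(u_j-u_i)\,du_i$, and
$$\int(u_j-u_i)\,du_i+\int(u_i-u_j)\,du_j=-\tfrac12\int d\big[(u_i-u_j)^2\big].$$
Up to a boundary term, the searches therefore play a symmetric zero-sum game. A distribution that learns by playing against itself should lose to no fixed search.

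Three obstacles remain. Observing the game consumes trials, changing the followed search consumes trials, and a search with a large lead may have a tiny probability of being noticed.

#### Recursive-duel strategy

Fix $0<\eta\le10^{-4}/\ln K$, and put
$$L=\tfrac16\eta^{-1/4},\qquad \chi(h)=(1-\eta h)\,\mathbf 1\{0\le h\le L\}.$$
We describe the strategy in continuous time. The *key* of arm $j$ at *depth* $b\ge1$ is
$$\kappa_j(b)=\big(M_j(\lfloor b\rfloor),\,b,\,j\big).$$
Keys are ordered lexicographically, so they are distinct and strictly increasing in $b$.

A *run* has an incumbent arm $j$, a depth $b$ and a clock $c\ge b$. Its *value* is $\kappa_j(b)$. A run is *free* while it advances its incumbent, and *busy* while it handles an event. Its value is frozen while it is busy.

A *scout stream* is a Poisson process on $\{(u,z):0\le z\le u\}$ with intensity
$$\eta\,e^{(u-z)/2}\,du\,dz.$$
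Each point is a *scout*, namely an independent run that is stopped at clock $e^z$. We call $u$ its launch time, $e^z$ its budget and its final value its result.

**Algorithm 1: Recursive-Duel Bandit**

**Input:** $K$ searches and the hyper-parameter $\eta$.

**Sub-procedure RUN:**

1. Draw $j$ uniformly. Spend one unit of time on its first feedback, and set $b=c=1$.
2. Increase $b$ and $c$ at unit speed until an event occurs. Write $y=\ln c$ and $v=\kappa_j(b)$ at its start. The rates below are per unit of $\ln c$.
3. **Duel**, at rate $\eta\,dz$ for $z\in[\max(0,y-L),y]$. Execute a fresh run up to clock $e^z$, which takes time $e^z$. If it ends free, with incumbent $j'$, depth $e^x$ and value above $v$, then $j'$ wins with probability $\chi(y-x)$.
4. **Audit**, at rate $\eta$. Execute a fresh run, the *referee*, up to clock $e^y$. Take the scouts with $u\le y-3$ from a fresh stream. If the referee's value is at most $v$ and the scouts' budgets sum to at most $e^y$, execute the scouts. If their best result exceeds $v$, its arm wins. Idle so that this line takes time exactly $2e^y$.
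5. If an arm $j'$ has won, spend further time $e^y$ bringing it to depth $e^y$. Set $j=j'$ and $b=e^y$.
6. Add the time spent in lines 3–5 to $c$, and return to line 2.

**Procedure:**

7. Execute one *main run* indefinitely, and draw an independent scout stream.
8. When the main clock reaches $e^u$ for a scout $(u,z)$, suspend the main run and its clock, and execute that scout.
9. At main clock $c$, keep every arm advanced to at least $\lfloor\eta c/K\rfloor$ trials.

A fresh run has fresh scheduling randomness. All runs read the same stored feedbacks, and a real trial is made only when an unread feedback is needed. Thus no search is restarted, and the number of trials is at most the total time spent. The recursion is well defined, because the state of a run at clock $c$ depends only on completed sub-runs, whose budgets are at most $c/2$.

The hyper-parameter $\eta$ is both the learning rate and the exploration rate. Duels implement the self-play, and the factor $\chi$ pays for changing the incumbent. Audits promote rare arms with large leads.

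### 3.3 Theoretical Analysis

Let $w_t=\ln(1+1/t)$ and $N=\sum_{t\le n}w_t=\ln(n+1)$.

**Definition 1 (Slowdown regret).** For a strategy and a feedback array,
$$R_n(i)=\sum_{t=1}^n w_t\,\mathbb E\ln\frac{\tau_i(t)}t,\qquad R_n=\max_iR_n(i).$$

The geometric-mean slowdown is $\exp(R_n/N)$. Round robin has $R_n\le N\ln K$.

**Theorem 1 (Regret of RD).** *For every feedback array and every $n$, RD satisfies*
$$R_n\le C\Big(\frac{\ln K}\eta+\eta N\Big).$$
*In particular, $\eta=10^{-4}\min\{1/\ln K,\sqrt{(\ln K)/N}\}$ gives*
$$R_n\le C\big(\ln^2K+\sqrt{N\ln K}\big).$$

**Theorem 2 (Minimax regret).** *Uniformly over $K\ge2$ and $n\ge1$,*
$$\inf_{\text{strategies}}\ \sup_{\text{arrays}}\ R_n=\Theta\Big(\min\big\{N\ln K,\ \ln^2K+\sqrt{N\ln K}\big\}\Big).$$

For small $\varepsilon$, a slowdown of $1+\varepsilon$ therefore becomes attainable when $\ln n$ is of order $\varepsilon^{-1}\ln^2K+\varepsilon^{-2}\ln K$, and not earlier.

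**Theorem 3 (Deterministic strategies).** *For every deterministic strategy and every $n$, some array gives $R_n\ge N\ln K-2$.*

On arbitrary feedbacks, no deterministic index rule can thus improve asymptotically on round robin. This includes the ER-UCB rule of Hu et al. [2019].

Negative terms in $R_n$ can offset positive ones. When one search is eventually best, RD needs no such offset and no gap.

**Corollary 1 (An eventually best search).** *If $M_i(t)=\max_jM_j(t)$ for all $t\ge t_0$, then RD satisfies*
$$\sum_{t\le n}w_t\,\mathbb E\Big(\ln\frac{\tau_i(t)}t\Big)_+\le C\Big(\frac{\ln K}\eta+\eta N\Big)+\frac{\ln^2t_0}2.$$

With the tuned $\eta$, Markov's inequality then gives $\tau_i(t)\le(1+\varepsilon)t$ with probability tending to one for a log-uniform budget $t$.

**Corollary 2 (Unknown budget and countably many searches).** *One strategy that does not know $n$ satisfies $R_n\le C(\ln^2K+\sqrt{N\ln K})$ for all $n$. For countably many searches, one strategy satisfies*
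$$R_n(i)\le C\sqrt{N\ln\ln(N+3)}+C_i$$
*for all $i$ and $n$, where $C_i$ depends only on the index $i$.*

## 4 Synthetic Problems

We prove the lower bounds with three synthetic problems. An increasing transformation places their feedbacks in $[0,1]$ without changing the arguments. The upper bound in Theorem 2 follows from Theorem 1 and round robin.

### 4.1 One useful search

Choose $i$ uniformly. Let $X_{i,t}=t$, and let all other feedbacks be zero. If $U$ is the time of the first trial of arm $i$, then $\Pr[U\le u]\le u/K$. With probability at least $1/2$, we have $U\ge\lfloor K/2\rfloor+1\ge\sqrt K$. Since $\tau_i(t)\ge\max(t,U)$, some $i$ gives
$$R_n\ge\frac12\int_0^N\Big(\frac{\ln K}2-x\Big)_+dx\ge\frac{\ln K}{16}\min\{N,\ln K\}.$$
This proves Theorem 2 for $N\le\ln K$, and gives the term $\ln^2K$ otherwise.

### 4.2 Crossing learning curves

Let $N\ge\ln K$, $m=\lfloor\log_2(n+1)\rfloor$ and $d=\lfloor\log_2K\rfloor\le m$. We embed the usual coin-tossing lower bound for expert advice. Given bits $B_{j,k}$, set
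$$X_{j,t}=2k+B_{j,k}+(t-2^k)/2^k\qquad(2^k\le t<2^{k+1}).$$
Let $J_k$ be the first arm to receive its $2^k$-th trial. For $t$ in block $k$, matching $M_i(t)$ with any other arm takes at least $2^{k+1}$ trials in total. Hence
$$\tau_i(t)\ge\begin{cases}2^{k+1}&\text{if }B_{i,k}>B_{J_k,k},\\ t&\text{if }B_{i,k}=B_{J_k,k},\\ 2^k&\text{if }B_{i,k}<B_{J_k,k}.\end{cases}$$
Since $w_t\ln t\le\int_t^{t+1}(\ln u)\,du/u$, a complete block contributes at least $\frac12(\ln2)^2\,\mathbb E[B_{i,k}-B_{J_k,k}]$ to $R_n(i)$.

Form $d$ disjoint groups of $\lfloor m/d\rfloor$ blocks among blocks $0,\dots,m-1$. Label the arms so that every string in $\{0,1\}^d$ occurs. For a block $k$ in group $l$, draw an independent fair bit $\beta_k$, and let $B_{j,k}$ be its sum modulo 2 with the $l$-th bit of the label of $j$. In all other blocks the bits are zero, so their contributions are nonnegative.

The arm $J_k$ is chosen before $\beta_k$ affects any feedback. Thus $B_{J_k,k}$ has mean $1/2$. On the other hand, some label takes the better side in every group. By Khintchine's inequality, a sum of $r$ independent fair signs has mean absolute value at least $\sqrt{r/2}$. Therefore
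$$\mathbb E_\beta R_n\ge\frac{(\ln2)^2}2\,d\sqrt{\lfloor m/d\rfloor/8}\ge\frac{(\ln2)^2}8\sqrt{md}.$$
This is of order $\sqrt{N\ln K}$, and completes the proof of Theorem 2. ∎

### 4.3 An adversary for deterministic strategies

Simulate the strategy for $Kn$ trials, and answer the $r$-th trial with feedback $r$. Set all remaining entries to $Kn+1$. This defines a fixed array on which the strategy repeats the simulation.

Each $\tau_i(t)$ is either the position of the $t$-th trial of arm $i$ in the simulation, or $Kn+1$. So the $r$-th smallest of the $Kn$ numbers $\tau_i(t)$ with $t\le n$ is at least $r$. As $w_t$ decreases, the rearrangement inequality gives
$$\frac1K\sum_iR_n(i)\ge\sum_{t\le n}\frac{w_t}K\sum_{r=K(t-1)+1}^{Kt}\ln\frac rt\ge\sum_{t\le n}w_t\int_{t-1}^t\ln\frac{Ku}t\,du.$$
The integral is at least $\ln K-1/t$, and $\sum_tw_t/t<2$. This proves Theorem 3. ∎

## 5 Conclusion

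This paper determines the cost of cascading arbitrary searches, measured by the geometric-mean slowdown over scales of the budget. Deterministic selection costs a factor $K$. Randomized selection costs a factor tending to one, and RD attains the optimal rate.

The results are theoretical, and we report no experiments. Convergence on the scale of $\ln n$ is unavoidable by Theorem 2. Our absolute constants are large, and obtaining practical ones remains open.

## Supplementary Material

We use three standard facts. The expected sum of a predictable quantity over the events of a point process is its expected integral against the event rate. Disjoint parts of an independently marked Poisson process are independent. Finally, a Poisson process $\Pi$ with intensity $\pi$ satisfies the Mecke formula
$$\mathbb E\sum_{a\in\Pi}F(a,\Pi\setminus\{a\})=\int\mathbb EF(a,\Pi)\,\pi(da)\qquad(F\ge0).$$
See Last and Penrose [2017] for the Poisson facts.

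### A. Notation and reduction

Fix the array and a comparator $i$. Put $H=\ln(K/\eta)$ and $S=N+H$. The bound on $\eta$ gives
$$L\ge1,\qquad \eta L^4=1/1296,\qquad \eta\max(L,H)\le1/64.\tag{1}$$

Write $\kappa(x)=\kappa_i(e^x)$. Let $V(y)$ be the value of a run at clock $e^y$, and let $V'$ denote an independent copy. Neither the depth nor the value of a run ever decreases. Define
$$f(x,y)=\Pr[\text{free at }y,\ V(y)<\kappa(x)],\qquad G(x,z)=\Pr[V(z)\ge\kappa(x)].$$
Probabilities involving a negative log-clock are taken to be zero.

Let $\theta(x)=\inf\{y:V(y)\ge\kappa(x)\}$ for the main run. Let $s(x)$ be the first launch time of a scout in line 8 whose result is at least $\kappa(x)$. These two variables are independent. Put
$$\bar\theta(x)=\min\{\theta(x),\,s(x)+1,\,x+H\},\qquad q(x,y)=\Pr[s(x)>y-3].$$

**Lemma 1.** *We have $\ln\tau_i(\lfloor e^x\rfloor)\le\bar\theta(x)+\zeta(x)$, where $\zeta(x)\ge0$ and $\mathbb E\zeta(x)\le5\eta$. Moreover, $\mathbb E\tau_i(t)\le2Kt/\eta$.*

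*Proof.* Write $\tau=\tau_i(\lfloor e^x\rfloor)$. Let $\Xi(y)$ be the total budget of the scouts launched by $y$. Integrating the intensity gives $\mathbb E\,\Xi(y)\le2\eta e^y$.

The main run or line 9 matches the target by log-clock $\theta_0=\min(\theta,x+H)$. Hence $\tau\le(1+\eta)e^{\theta_0}+\Xi(\theta_0)$. Since $\Xi$ is independent of $\theta_0$, this proves the second claim.

If $s<\infty$, we also have $\tau\le(2+\eta)e^s+\Xi^-(s)$, where $\Xi^-$ counts only scouts with results below $\kappa(x)$. The process $\Xi^-$ is independent of $s$. Take
$$\zeta=\eta+e^{-\theta_0}\Xi(\theta_0)+e^{-s}\Xi^-(s)\mathbf 1\{s<\infty\}.\qquad∎$$

Since $\int_0^\infty(x-\ln\lfloor e^x\rfloor)\,dx=\sum_tw_t^2/2<1$, we obtain
$$R_n(i)\le\int_0^N\mathbb E[\bar\theta(x)-x]\,dx+5\eta N+1.\tag{2}$$

To bound the negative part of the integrand, define
$$\nu(x)=\int_0^LG(x,x-h)\,dh+\Pr[\theta(x)\ge x]\,\Pr[s(x)\le x-2].$$
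Pathwise, $(x-\bar\theta)_+\ge(x-\theta)_++\mathbf 1\{\theta\ge x,\ s\le x-2\}$. As $\nu\le L+1$, it follows that
$$\int_0^N\mathbb E(x-\bar\theta(x))_+\,dx\ge\int_0^S\nu-H(L+1).\tag{3}$$

A *cell* is a pair $0\le x\le y\le S$ whose width $h=y-x$ is at most $\max(L,H)$. It is *short* if $h\le L$, and *long* otherwise. Errors will be measured by
$$W=\iint_{\rm short}(1+h)^4f,\qquad W^-=\int_0^S\!\!\int_0^Lh\,G(x,x-h)\,dh\,dx.$$

### B. The cost of busy periods

**Lemma 2.**
$$\int_0^N\mathbb E(\bar\theta(x)-x)_+\,dx\le\iint_{\rm short}qf+2\iint_{\rm long}qf+13\eta W+\eta W^-+12\eta S.$$

*Proof.* We split the interval $[x,\bar\theta(x))$ into the free and busy times of the main run. By independence,
$$\Pr[\text{free at }y,\ y<\bar\theta(x)]\le q(x,y)f(x,y).$$
So the free times contribute at most $\iint qf$.

An event that starts at $y$ and takes time $\xi$ covers at most $\xi e^{-\max(x,y)}$ of the interval. It covers nothing unless $y<\bar\theta(x)$. Given the current value $v$, put
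$$\mu=\int_0^L\Pr[V'(y-h)>v]\,dh\le L.$$
Per unit of free log-clock, the expected durations are at most $\eta e^y$ for duels, $\eta\mu e^y$ for the changes of incumbent that they cause, and $3\eta e^y$ for audits including their changes. For fixed $x$, the busy times therefore contribute at most
$$\eta\int e^{-(x-y)_+}\,\mathbb E\big[\mathbf 1\{\text{free at }y,\ y<\bar\theta(x)\}(4+\mu)\big]\,dy.$$

Now integrate over $x$. Long cells give at most $\iint_{\rm long}qf$, because $\eta(4+L)\le1$. Short cells and the region $y<x$ together give at most
$$\eta\int_0^S\mathbb E\big[\mathbf 1_{\rm free}(1+\lambda)(4+\mu)\big]\,dy,\qquad \lambda=\int_{(y-L)_+}^y\mathbf 1\{V(y)<\kappa(x)\}\,dx.$$
We use $(1+\lambda)(4+\mu)\le12+12\lambda^2+\mu^2/8$. Cauchy–Schwarz with weight $(1+h)^2$ gives $\int_0^S\mathbb E[\mathbf 1_{\rm free}\lambda^2]\,dy\le W$.

The integrand of $\mu$ lies in $[0,1]$, so $\mu^2\le2\int_0^Lh\Pr[V'(y-h)>v]\,dh$. Comparing both runs with the key $\kappa(y-h/2)$ gives
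$$\Pr[\text{free at }y,\ V'(y-h)>V(y)]\le f(y-h/2,\,y)+G(y-h/2,\,y-h).$$
Substituting $h=2h'$ yields $\int_0^S\mathbb E[\mathbf 1_{\rm free}\mu^2]\,dy\le8W+8W^-$. Adding the bounds proves the lemma. ∎

### C. The probability of following the comparator

A run *visits* $x$ if it is at some time free with incumbent $i$ and depth $e^x$. For fixed $x$, this almost surely happens at most once. Let $p(x)$ be its probability. Let $\mathbb E_x$ and $\Pr_x$ condition on the visit, and write $x+r$ for its log-clock. Then $r\ge0$. Put
$$\delta(x)=\mathbb E_x[e^r-1]\ge\mathbb E_xr.$$

Clock and depth advance equally during free time. Hence, for $\Phi\ge0$,
$$\mathbb E\int\mathbf 1\{\text{free at }z\text{ with incumbent }i\}\,\Phi(z,\ln b)\,dz=\int p(x)\,\mathbb E_x\big[e^{-r}\Phi(x+r,x)\big]\,dx.\tag{4}$$

Let $g_1(y)p(y)$ and $g_2(y)p(y)$ be the expected rates of duels and audits, respectively, that start at log-clock $y$ and are won by $i$. Each such event makes $i$ the incumbent at log-depth $y$. Put $g=g_1+g_2$ and $\Gamma_k=\int_0^Sg_k$.

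Conditionally on a visit to $x$, let $o(x)$ be the rate, per unit of log-depth, of events that have a winner. A win of $i$ against itself counts as both an exit and an entry. Counting entries and exits gives, almost everywhere,
$$p'=(g-o)\,p,\qquad p(0)=1/K,\qquad 0\le o\le2\eta L.$$
Since $p\le1$, we obtain
$$\Gamma_1+\Gamma_2\le\ln K+\int_0^So.\tag{5}$$
For $x\le y$, we also obtain
$$\exp\Big(-\int_x^yg\Big)\le\frac{p(x)}{p(y)}\le e^{2\eta L(y-x)}.\tag{6}$$

**Lemma 3.** *We have $\delta(x)\le4$ and*
$$\delta(x)\le6\eta+3\int_0^xe^{-(x-u)/2}g(u)\,du.$$

*Proof.* At a visit, the difference $c-b$ has two parts. The first is its value when $i$ became the incumbent. This is zero for the initial incumbent, and at most $3e^u$ after an entry at log-depth $u\le x$. The second is the duration of the later events without a winner. Lines 3 and 4 cost at most $3\eta$ in expectation per unit of free time. Therefore
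$$e^xp(x)\delta(x)\le3\int_0^xe^up(u)\big(g(u)+\eta\big)\,du.$$
By (6), $p(u)\le p(x)e^{(x-u)/2}$, which gives the integral bound. Bounding the first part by $3e^x$ instead gives $\delta\le3+6\eta$. ∎

**Lemma 4.**
$$\iint_{\rm short}f+\frac{\Gamma_2}{2\eta}\le\frac{\ln K}\eta+\int_0^S\nu-\eta W^-+57\eta W+18\eta S.$$

*Proof.* We bound the exits from above and the entries from below, and then apply (5).

*Exits.* Consider a visit to $x$ at log-clock $y=x+r$. Rates per unit of log-depth are $e^{-r}\le1$ times the rates per unit of log-clock.

A duel with $z=x-h<x$ requires $h\le L$, and has a winner with probability at most $(1-\eta h)G(x,x-h)$. Duels with $z\ge x$ have total rate at most $\eta r$.

An audit with a winner requires $V'(y)\le\kappa(x)$ for the referee. This implies that the referee has $\theta(x)\ge x$. Indeed, a key held before log-clock $x$ cannot equal $\kappa(x)$, and values never decrease. Independently, some scout launched by $y-3$ must exceed $\kappa(x)$. If $r\le1$, this has probability at most $\Pr[s(x)\le x-2]$.

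Both $\mathbb E_xr$ and $\Pr_x[r>1]$ are at most $\delta(x)$. Hence
$$\frac1\eta\int_0^So\le\int_0^S\nu-\eta W^-+2\int_0^S\delta.\tag{7}$$

*Entries.* Applying (4) to the fresh run in a duel gives
$$g_1(y)=\eta\int_{(y-L)_+}^y f(x,y)\,\frac{p(x)}{p(y)}\,(1-\eta h)\,\mathbb E_x\big[e^{-r}\mathbf 1\{r\le h\}\big]\,dx.\tag{8}$$
Insert the lower bound from (6). A product of numbers $a_k\in[0,1]$ is at least $1-\sum_k(1-a_k)$, so
$$\frac{\Gamma_1}\eta\ge\iint_{\rm short}f(x,y)\Big(1-\int_x^yg-\eta h-\delta(x)-\Pr\nolimits_x[r>h]\Big).\tag{9}$$

*Errors.* With all integrals restricted to short cells, define
$$\ell(y)=\int f(x,y)\,dx,\qquad \ell^*(x)=\int f(x,y)\,dy,\qquad Z(u)=\iint_{x\le u\le y}f.$$
Then $\ell,\ell^*\le L$ and $Z\le L^2/2$. Each of these functions has squared $L^2[0,S]$ norm at most $W$. For $\ell$ and $\ell^*$, this is Cauchy–Schwarz with weight $(1+h)^2$. For $Z$, use weight $(1+h)^3$ and $\int_0^\infty h(1+h)^{-3}dh=1/2$, and note that integration over $u$ counts each cell with multiplicity $h$.

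Equations (1), (6) and (8) give $g_1\le2\eta\ell$. Thus $\|g_1\|_2\le2\eta\sqrt W$ and $\Gamma_1\le2\eta W$. The kernel in Lemma 3 has integral $2$. Cauchy–Schwarz and Young's convolution inequality now bound the four errors in (9):
$$\begin{aligned}
\iint_{\rm short}f\int_x^yg&=\int gZ\le2\eta W+\tfrac12L^2\Gamma_2,\\
\iint_{\rm short}\eta hf&\le\eta W,\\
\int\ell^*\delta&\le18\eta W+6L\Gamma_2,\\
\iint_{\rm short}\Pr\nolimits_x[r>h]&\le\int_0^S\delta\le6\eta S+12\eta W+6\Gamma_2.
\end{aligned}$$
Together with the last term of (7), the errors total at most $57\eta W+18\eta S+25L^2\Gamma_2$. By (1), $25L^2\le1/(2\eta)$. Combining (5), (7) and (9) proves the lemma. ∎

### D. Audits pay for the errors

Let $\omega=70\eta(1+h)^4$ on short cells, and $\omega=2$ on long cells. By (1), $\omega\le1$ on short cells, and $\omega\le C\eta(1+h)^4$ on all cells.

**Lemma 5.**
$$\iint\omega qf\le\frac{\Gamma_2}{2\eta}+C\eta S.$$

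*Proof.* Consider an audit at $y$. Call a scout *decisive* if the following hold:

- It ends free with incumbent $i$, at some log-depth $x$.
- All other scouts have results below $\kappa(x)$, and their budgets sum to at most $e^y/2$.
- The audited run is free at $y$, and the referee satisfies $V'(y)\le V(y)<\kappa(x)$.

At most one scout is decisive. If there is one, then $i$ wins, because that scout's own budget is at most $e^{y-3}$.

Fix $x$. The third condition has probability at least $f(x,y)^2/2$, by symmetry of the two independent runs. A stream has no result of at least $\kappa(x)$ by launch time $y-3$ with probability $q(x,y)$. Its scouts with lower results are independent of this event, and their budgets sum to at most $e^y/2$ with probability at least $1/2$ by Markov's inequality.

The log-budgets $z$ of the scouts in the audit have intensity $\Lambda(y-z)$, where $\Lambda(h)=2\eta(e^{(h-3)/2}-1)_+$. The Mecke formula and (4) give
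$$g_2(y)\ge\frac\eta4\int_0^y\frac{p(x)}{p(y)}\,\mathbb E_x\big[e^{-r}\Lambda(h-r)\big]\,q f^2\,dx.$$
By Lemma 3, $\Pr_x[e^r\le10]\ge1/2$. For $h\ge8$, the expectation is therefore at least $\eta e^{h/2}/300$.

Call a cell *good* if $h\ge8$ and $\int_x^yg_2\le h/8$. Since $g_1\le2\eta L\le1/8$, equation (6) gives $p(x)/p(y)\ge e^{-h/4}$ on good cells. Hence
$$\Gamma_2\ge\frac{\eta^2}{1200}\iint_{\rm good}e^{h/4}qf^2.$$
The arithmetic–geometric mean inequality gives
$$\omega qf\le\frac\eta{4800}e^{h/4}qf^2+\frac{1200\,\omega^2}\eta e^{-h/4}.$$
So the good cells contribute at most $\Gamma_2/(4\eta)+C\eta S$. Cells with $h<8$ contribute at most $C\eta S$.

Every remaining cell satisfies $1<(8/h)\int_x^yg_2$. For fixed $h$, the right side integrates over $x$ to at most $8\Gamma_2$. These cells thus have total area at most $8\max(L,H)\Gamma_2$. As $\omega\le2$, they contribute at most $\Gamma_2/(4\eta)$ by (1). ∎

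### E. Proofs of the upper bounds

**Proof of Theorem 1.** Subtract (3) from Lemma 2, and use Lemma 4 to eliminate $\int\nu$. The terms in $W^-$ cancel, leaving
$$\begin{aligned}\int_0^N\mathbb E[\bar\theta(x)-x]\,dx\le{}&\iint_{\rm short}(q-1+\omega)f+\iint_{\rm long}\omega qf-\frac{\Gamma_2}{2\eta}\\&+\frac{\ln K}\eta+30\eta S+H(L+1).\end{aligned}$$
On short cells, $q-1+\omega\le\omega q$, because $q,\omega\le1$. By Lemma 5, the first three terms therefore sum to at most $C\eta S$. Finally,
$$H(L+1)\le\tfrac13\eta^{-1/4}\ln(K/\eta)\le(\ln K)/\eta,\qquad \eta S\le\eta N+1.$$
Substitution in (2) proves the theorem. ∎

**Proof of Corollary 1.** For $x\ge\ln t_0$, every key of depth below $e^x$ is smaller than $\kappa(x)$. Hence $\bar\theta(x)\ge x$. For the other $x$, we use $\bar\theta(x)\ge0$. Thus
$$\int_0^N\mathbb E(\bar\theta(x)-x)_+\,dx\le\int_0^N\mathbb E[\bar\theta(x)-x]\,dx+\tfrac12\ln^2t_0.$$
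Apply Lemma 1 and the bound just proved. ∎

**Proof of Corollary 2.** We work in phases $k\ge1$. In the finite case, let $K_k=K$ and $N_k=2^k(10+\ln^3K)$. In the countable case, let $K_k=k+1$ and $N_k=10\cdot2^k$. In both cases $N_k\ge\ln^3K_k$, so $\eta_k=10^{-4}\sqrt{(\ln K_k)/N_k}$ is admissible. Put $T_0=0$, $T_k=\lceil e^{N_k}\rceil$ and $a_1=1$. For $k\ge2$, put
$$a_k=\lceil2N_kK_{k-1}T_{k-1}\rceil\le T_k.$$

Phase $k$ executes $T_k$ trials of a fresh copy of RD with parameter $\eta_k$ on the first $K_k$ arms. For $t\ge a_k$, the copy sees $M_j(t)$ as the $t$-th feedback of arm $j$. For $t<a_k$, it sees dummy feedbacks that are common to all arms, strictly increasing, and below all the later feedbacks. The phase ends by advancing these arms to $T_k$ trials each. By induction, phases $1,\dots,k$ use at most $2K_kT_k$ trials.

Fix $i\le K_k$, and let $\tau'$ denote the matching times of the copy. For $t<a_k$, we have $\tau'(t)\ge t$. So the bound of Theorem 1 remains valid when the regret of the copy is summed only over $a_k\le t\le\min(n,T_k)$. This sum is at most $C\sqrt{N_k\ln K_k}$.

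For these $t$, we have $\tau'(t)\ge a_k$. If $\tau'(t)\le T_k$, then $\tau_i(t)\le(1+1/N_k)\tau'(t)$. Otherwise $\tau_i(t)\le2K_kT_k\le2K_k\tau'(t)$. By Lemma 1, the second case has probability at most $\min\{1,2K_kt/(\eta_kT_k)\}$. Replacing $\tau'$ by $\tau_i$ therefore adds at most $C\ln^2(K_kN_k)$.

The budgets $T_{k-1}<t<a_k$ have total weight at most $C\ln(K_kN_k)$. They satisfy $\tau_i(t)\le\tau_i(a_k)\le2K_k\tau'(a_k)$. By Lemma 1 and Jensen's inequality, they also add at most $C\ln^2(K_kN_k)$.

The budgets in $(T_{k-1},\min(n,T_k)]$ thus contribute at most $C\sqrt{N_k\ln K_k}$. These bounds grow geometrically, and the last relevant phase has $k=1$ or $N_k\le2N$. In the countable case, the phases with $K_k<i$ contribute at most a constant $C_i$, since $\tau_i(t)\le2K_iT_i$ for $t\le T_i$. Summing proves both claims. ∎
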